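# Degeneracy and the Number of Newton Systems Needed for Todd's Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Todd's degenerate random linear programs with $n$ variables, $m$ constraints, and $n_1$ positive components in the planted solution, where $m/n$ and $n_1/n$ are bounded away from 0 and 1. We allow every method that accesses the data only through diagonally scaled Newton systems and a finite termination test. When the degeneracy $g=|n_1-m|$ is proportional to $n$, we show that $\Theta(\ln\ln n)$ systems are necessary and sufficient to obtain an exact primal-dual optimal pair with high probability. In the same regime, finding the optimal partition with only $p\le\ln\ln n$ scaling matrices takes $\Theta(p(\ln n)^{1/p})$ systems. For arbitrary $g$, exact termination requires $\Omega(\ln\ln n+\ln(n/(g+1)))$ systems.

Keywords: Linear Programming, Average-Case Lower Bounds, Degeneracy, Finite Termination.

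## 1. Introduction

Anstreicher, Ji, Potra, and Ye (1999) analyzed an infeasible-interior-point algorithm on a degenerate random model of Todd (1991). Using the termination scheme of Ye (1992), they bounded the expected number of iterations by $O(n\ln n)$. For a self-dual method their techniques give $O(\sqrt n\ln n)$. Neither bound depends on the amount of degeneracy, which is the parameter the model was designed to control. They also proposed exploiting superlinear convergence in such an analysis. More recently, Xiong (2025) gave polynomial high-probability bounds for a first-order method in the nondegenerate case.

Lower bounds for interior point methods, such as those of Todd and Ye (1996) and Allamigeon et al. (2018), use specially built instances and restrict the iterates. For random data there are lower bounds against methods that use matrix-vector products (Simchowitz 2018; Braverman et al. 2020; Celentano, Montanari, and Wu 2020). A Newton system is a much stronger operation, since a single one with the right scaling solves the linear program to any accuracy. We know of no published lower bound for Todd's model that covers all methods based on Newton systems.

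This paper proves such a bound, and shows that it is attained when the degeneracy is proportional to $n$. Assume that $m/n$ and $n_1/n$ are bounded away from 0 and 1. Suppose a method sees the data only through Newton systems, chooses $p$ diagonal scaling matrices in turn, and solves $q_i$ systems with the $i$th. We show that it almost never finds the optimal partition unless

$$\prod_{i=1}^p(Cq_i)>\frac{n\ln n}{g+n^{9/10}},$$

where $C$ is a constant. Exact termination therefore needs $\Omega(\ln\ln n+\ln(n/(g+1)))$ systems, whatever the asymptotic order of convergence.

For $g$ proportional to $n$ we give a matching algorithm for every $p\le\ln\ln n$. The optimal partition then costs $\Theta(\ln n)$ systems with one factorization, $\Theta(\sqrt{\ln n})$ with two, and $\Theta(\ln\ln n)$ with no limit. Strongly degenerate instances are thus exponentially easier than nondegenerate ones. The matching algorithm is not an interior point method, and for $g=o(n)$ we prove only the lower bound.

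The main difficulty is conditioning on the solutions of adaptively chosen systems. After matrix-vector products, the unexplored part of a Gaussian matrix is still Gaussian (Bayati and Montanari 2011). This fails for Newton systems. A computation of Kac-Rice type shows that the correction is a polynomial of low degree. We then show that every scaling matrix treats many small components incorrectly, and that these components limit the progress of every system solved with that matrix. The upper bound adapts iterative hard thresholding (Blumensath and Davies 2009) and the truncation iteration of Lyubarskii and Vershynin (2010).

## 2. Random Linear Programs and Newton Systems

Consider the problems

$$\text{(LP)}\ \ \min\{c^\top x\mid Ax=b,\ x\ge0\},\qquad\text{(LD)}\ \ \max\{b^\top y\mid A^\top y+s=c,\ s\ge0\}.$$

We write $x_I$ for the restriction of $x$ to an index set $I$, padded with zeros when needed. Norms are Euclidean, and $P_L$ is the orthogonal projector onto $L$.

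**The model.** The $m\times n$ matrix $A$ has i.i.d. $N(0,1)$ entries. Independently, $B$ is a uniformly random set of $n_1$ indices, with complement $N$ of size $n_2$, and $z\in\mathbf R^n$ has i.i.d. $|N(0,1)|$ components. Put $\hat x=z_B$, $\hat s=z_N$, $b=A\hat x$, and $c=\hat s+A^\top\hat y$. The components of $\hat y$ are i.i.d. with bounded mean and variance.

This is the model TDMV1 of Anstreicher et al. (1999), with the columns in random order. The optimal partition is $(B,N)$. Almost surely $\hat x$ is the only primal optimum if $n_1\le m$, and $\hat s$ is the only optimal dual slack if $n_1\ge m$. Throughout we fix $\gamma>0$, assume that $m/n$ and $n_1/n$ lie in $[\gamma,1-\gamma]$, and take $n$ large.

**The methods.** Let $L=\ker A$, a uniformly random subspace of dimension $n-m$. The equality constraints define the affine spaces $\mathcal P=\hat x+L$ and $\mathcal Q=\hat s+L^\perp$. A *call* specifies a positive diagonal matrix $D$ and a vector $r$. It returns the unique solution of

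$$x\in\mathcal P,\qquad s\in\mathcal Q,\qquad x+Ds=r.$$

A *method* knows $n,m,n_1$ and makes calls adaptively. Between calls it may use randomness and arbitrary measurable computations. A *round* is a sequence of consecutive calls whose matrices are scalar multiples of one another, so that one factorization serves them all.

A primal-dual Newton system, at a feasible or infeasible point, becomes after a known translation

$$x\in\theta_1\hat x+L,\qquad s\in\theta_2\hat s+L^\perp,\qquad x+Ds=r.\tag{2.1}$$

Its solution is linear in $(\theta_1,\theta_2,r)$. It can therefore be obtained from the three calls $(D,r)$, $(D,0)$, and $(2D,0)$.

After each call, a method may try the projection scheme of Ye (1992). It names $(x,s)$ and an index set $I$. The scheme projects $x$ onto the points of $\mathcal P$ vanishing off $I$, and $s$ onto the points of $\mathcal Q$ vanishing on $I$. If both projections exist and are nonnegative, they are optimal and the method *terminates exactly*. Otherwise it learns only that the attempt failed. Until Section 6 we consider methods that make no attempts.

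**Conventions.** Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$, and $\asymp$ depend only on $\gamma$. Put

$$g=|n_1-m|,\qquad\kappa=(g+n^{9/10})/n,\qquad t=\lceil n^{1/4}\rceil.$$

An event is *negligible* if its probability is $e^{-\Omega(t)}$. By *duality* we mean exchanging $(\hat x,B,L,m,D)$ with $(\hat s,N,L^\perp,n-m,D^{-1})$.

For the lower bound we may take the method to be deterministic. Let $T=(x^i,s^i)_{i\le k}$ be the transcript of its first $k\le n^{1/8}$ calls. Let $U$ and $V$ be the affine hulls of the $x^i$ and of the $s^i$. Let $x_U$ and $s_V$ be the projections of $\hat x$ onto $U$ and of $\hat s$ onto $V$. We measure progress by

$$u=\hat x-x_U,\quad v=\hat s-s_V,\quad\Lambda_x=\frac{\sqrt n}{\|u\|},\quad\Lambda_s=\frac{\sqrt n}{\|v\|},\quad\Lambda=\max\{\Lambda_x,\Lambda_s\}.$$

We may assume that each new call has $r\notin U+DV$, since otherwise its answer is already known. We also grant a free first call $(I,0)$, which gives $u=P_Lz$ and $v=P_{L^\perp}z$. Outside a negligible event, $\Lambda=O(1)$ after this call, and $\Lambda_x,\Lambda_s\ge1/2$ from then on.

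## 3. Conditional Distributions

In this section we find the distribution of $z$ given the transcript, and that of the next answer given both.

Let $U^*=\operatorname{span}\{x^i-\hat x\}$, $V^*=\operatorname{span}\{s^i-\hat s\}$, and $E=(U^*+V^*)^\perp$. For the next answer $(x,s)$, put

$$\xi=P_E(x-\hat x),\qquad\eta=P_E(s-\hat s).$$

Let $J_D(L)$ be the determinant of the compression of $D$ to $L^\perp$. For fixed $B$, let

$$Z_T=\{z\in\mathbf R^n\mid(x^i-\hat x)^\top(s^j-\hat s)=0\ \text{ for all }i,j\le k\}.$$

Since $\hat x^\top\hat s=0$, this is an affine space, of codimension less than $2k$.

**Lemma 3.1.** Fix $B$, and an index set $S$ with at least $\sqrt n$ elements in each of $B$ and $N$. Prescribe any real values for $z$ off $S$, and let $z_S$ have any density $\varphi$, independently of $L$. Then the joint law of $(T,z,L)$ is

$$\mu(dT)\,\varphi(z_S)\,\|u\|^{k-m}\|v\|^{k-(n-m)}\prod_{i=1}^kJ_{D_i}(L)\,dz\,dL.$$

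Here $dz$ is Lebesgue measure on the slice of $Z_T$ with the prescribed values, and $dL$ is the uniform probability on $\{L\mid U^*\subset L\perp V^*\}$. The measure $\mu$ depends neither on $\varphi$ nor on the prescribed values.

Proof: We use induction, omitting the two norms when $k=0$. Fix $T$, $z$, and the next call $(D,r)$, and consider the map $L\mapsto s$. A tangent vector at $L$ is a linear map $H:L\cap E\to L^\perp\cap E$. Differentiating the equations of the call gives

$$\mathcal J\,ds=-(H\xi+H^\top\eta),\qquad\mathcal J=P_L+P_{L^\perp}D,\qquad\det\mathcal J=J_D(L).$$

The map $H\mapsto H\xi+H^\top\eta$ has nonzero singular values $\|\xi\|$, $\|\eta\|$, and $\|\xi-\eta\|$, with multiplicities $m-k-1$, $n-m-k-1$, and 1. Its range is the orthogonal complement of the $2k+1$ vectors

$$x^i-\hat x,\qquad s^i-\hat s,\qquad(x-\hat x)-(s-\hat s).$$

These span a volume $a_xa_s\|\xi-\eta\|$, where $a_x$ and $a_s$ are the volumes spanned by the first two groups. Up to sign, $\mathcal J^\top$ maps them to the gradients in $s$, with $x=r-Ds$, of

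$$(x^i-\hat x)^\top(s-\hat s),\qquad(x-\hat x)^\top(s^i-\hat s),\qquad(x-\hat x)^\top(s-\hat s).\tag{3.1}$$

If these gradients span a volume $a_\nabla$, the normal Jacobian of $L\mapsto s$ is therefore

$$\frac{\|\xi\|^{m-k-1}\|\eta\|^{n-m-k-1}\,a_\nabla}{a_xa_sJ_D(L)}.$$

Write $\delta(\cdot)$ for surface measure on the zero set of a list of functions, divided by the volume spanned by their gradients. By the coarea formula, $dL$ is a constant times

$$a_xa_s\|\xi\|^{k+1-m}\|\eta\|^{k+1-(n-m)}J_D(L)\,\delta(3.1)\,ds\,dL',\tag{3.2}$$

where $dL'$ is uniform on the subspaces consistent with the new answer. Up to factors depending only on the transcript, $a_x$ is the old value of $\|u\|$ and $a_x\|\xi\|$ is the new one. The same holds for $v$. This gives the stated powers.

It remains to exchange the order of $z$ and $s$, which the coarea formula on the product space permits. On $Z_T$, a unimodular recombination turns (3.1) into functions not involving $z$, together with

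$$(x^1-\hat x)^\top(s-s^1),\qquad(x-x^1)^\top(s^1-\hat s).$$

For $k=0$ there is only the last function of (3.1). In either case the functions involving $z$ are affine in $z$. For fixed $(T,s)$ we thus obtain Lebesgue measure on the new slice, times a factor depending only on $T,s,B,S$. We absorb this factor into $\mu$.

We used that $\xi,\eta\ne0$, and that the new equations on $z_S$ are independent of the old ones. Both hold almost surely, for the following reasons.

- The vector $r-\hat x-D\hat s$ is not in $U^*+DV^*$. Otherwise, as $r\notin U+DV$, one of $\hat x,\hat s$ would lie in a subspace of dimension $O(k)$ determined by $T$ and $B$. By induction this is a null event.
- If $\xi=0$, the condition $s-\hat s\perp U^*$ determines $s$. Then $L$ is orthogonal to a fixed vector outside $V^*$, again a null event. The case $\eta=0$ is dual.
- A dependence among the equations would confine $s_{S\cap B}$ or $x_{S\cap N}$ to a fixed subspace of dimension $O(k)$. But $s$ has a density on a manifold of codimension $2k+1$. $\square$

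**Lemma 3.2.** Let $U'\perp V'$ be subspaces, and let $\xi,\eta\neq0$ be orthogonal to both and to each other. Let $L$ be uniform among the subspaces containing $U',\xi$ and orthogonal to $V',\eta$. Then the mean of $\prod_{i\le l}J_{D_i}(L)$ is $\|\xi\|^{-6l}\|\eta\|^{-6l}G(\xi,\eta)$, where $G$ is a homogeneous polynomial of degree $12l$.

Proof: Let $P=P_{(U'+V')^\perp}-\xi\xi^\top/\|\xi\|^2-\eta\eta^\top/\|\eta\|^2$. Form an $n\times m$ matrix $Y$ whose columns are $\eta$, an orthonormal basis of $V'$, and images under $P$ of independent standard Gaussian vectors. Its column space has the law of $L^\perp$, and $J_D(L)=\det(Y^\top DY)/\det(Y^\top Y)$.

The variable $\det(Y^\top Y)/\|\eta\|^2$ is independent of $L$, and its law does not depend on $\xi,\eta$. So the required mean is a constant times $\|\eta\|^{-2l}\,\mathbf E\prod_i\det(Y^\top D_iY)$. Expand each determinant by the Cauchy-Binet formula. In a maximal minor, each rank-one term of $P$ can be used in at most one column. Hence $\|\xi\|^4\|\eta\|^4\det(Y^\top D_iY)$ is a homogeneous polynomial of degree 10, and the claim follows. $\square$

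Apply Lemma 3.2 to $u,v$ and the direction spaces of $U,V$. The joint law of $(T,z)$ in Lemma 3.1 becomes

$$\mu(dT)\,F(z)G(z)\,dz,\qquad F(z)=\varphi(z_S)\|u\|^{-(m+5k)}\|v\|^{-(n-m+5k)}.\tag{3.3}$$

Here $G$ is a polynomial of degree at most $12k$, nonnegative on $Z_T$, and determined by $T$ and $B$.

**Lemma 3.3.** Condition on $T,B,z$. Using additional randomness, one can define $\sigma,\tau>0$ with the following properties.

(a) $\sigma^2\|\xi\|^2$ is $\chi^2$ with $m+O(k)$ degrees of freedom.

(b) Let $w=\sigma(\xi-\tau\eta)$. Given $\tau$, the product of $w$ with an independent random sign has a density on $E$ equal to the standard Gaussian density times a polynomial of degree $O(k)$.

Proof: Put $r'=r-\hat x-D\hat s$. The pair $(x',s')=(x-\hat x,s-\hat s)$ lies in the affine space

$$\mathcal A=\{x'+Ds'=r',\ x'\perp V^*,\ s'\perp U^*\}.$$

This space has dimension $n-2k=\dim E$, and on it $x'^\top s'=\xi^\top\eta$. By (3.2) and Lemma 3.2, the law of the pair on $\mathcal A$ is proportional to

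$$\|\xi\|^{-m_1}\|\eta\|^{-m_2}G(\xi,\eta)\,\delta(\xi^\top\eta),$$

where $m_1=m+5(k+1)$, $m_2=n-m+5(k+1)$, and $G$ is homogeneous of degree $12(k+1)$. Choose $\sigma,\tau$ so that $\sigma^2\|\xi\|^2$ and $\sigma^2\tau^2\|\eta\|^2$ are fresh independent $\chi^2(m_1)$ and $\chi^2(m_2)$ variables. Their densities cancel the two negative powers, and their sum is $\|w\|^2$.

Fix $\tau$. On the direction space of $\mathcal A$, the form $\xi^\top\eta=-s'^\top Ds'$ is negative definite. Hence $\xi-\tau\eta$ is an affine coordinate on $\mathcal A$, and $(\sigma\xi,\sigma\eta)$ is linear in $(w,\sigma)$. Let $\Phi(w,\sigma)=\sigma^2\xi^\top\eta$. Collecting the powers of $\sigma$, we find that the law of $(w,\sigma)$ is proportional to

$$e^{-\|w\|^2/2}\,\sigma^{-1}G(\sigma\xi,\sigma\eta)\,\delta(\Phi)\,dw\,d\sigma,\qquad\sigma>0.$$

We claim that on $\{\Phi=0\}$ the function $\sigma^{-1}G(\sigma\xi,\sigma\eta)$ agrees with an odd polynomial $G_1(w,\sigma)$ of degree $O(k)$. Consider the factor $\det(Y^\top DY)$ for the current call in the proof of Lemma 3.2. A column operation replaces the first column $\sigma\eta$ of the right-hand $Y$ by $\sigma s'$. Since $Y^\top x'=0$, the first column of the product becomes $\sigma Y^\top r'$. We divide out $\sigma$ and expand as before, which proves the claim.

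The quadratic form $\Phi$ satisfies $\Phi(w,0)<0<\Phi(0,1)$ for $w\ne0$. As a polynomial in $\sigma$ it therefore has roots $\sigma_-<0<\sigma_+$, and $\sigma_+(-w)=-\sigma_-(w)$. The symmetrized density of $w$ is proportional to

$$e^{-\|w\|^2/2}\,\frac{G_1(w,\sigma_+)-G_1(w,\sigma_-)}{\sigma_+-\sigma_-}.$$

The quotient is a symmetric polynomial in the two roots, and hence a polynomial in $w$ of degree $O(k)$. $\square$

We now return to Todd's model and treat (3.3) in a similar way. Define $\lambda$ by letting $\lambda\|u\|^2$ be a fresh $\chi^2(m+5k)$ variable, and put $\epsilon=(1+\lambda)^{-1/2}$. Condition on

$$T,\quad B,\quad\hat s,\quad x_U,\quad\lambda.\tag{3.4}$$

By (3.3), the law of $\hat x$ is then proportional to $G\,\Gamma$. Here $\Gamma$ is an isotropic Gaussian with variance parameter $\epsilon^2$, restricted to the nonnegative part of an affine subspace of $\mathbf R^B$ of codimension at most $3k$. Let $\bar x$ be the mean of $\Gamma$, let $\omega_j$ be its coordinate variances, and put $\bar u=\bar x-x_U$.

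Since $k=o(t)$, Proposition A.1 of the Appendix shows that a 1-Lipschitz function of $\hat x$ is within $\epsilon\sqrt t$ of its $\Gamma$-mean, outside a negligible event.

**Lemma 3.4.** Outside a negligible event, $\epsilon\asymp1/\Lambda_x$, and

$$\sum_{j\in B}(1+\bar x_j/\ell)^{-2}\lesssim n\ell\quad\text{for all }\ell\ge n^{-1/4},\tag{3.5}$$

$$\|\bar u\|^2\le\epsilon^2\big(m-n_1+O(\epsilon n+n^{3/4})\big),\tag{3.6}$$

$$m-n_1\lesssim n/\Lambda_s+n^{3/4}.\tag{3.7}$$

Proof: We have $\lambda\|u\|^2=m+O(\sqrt{nt})$ and $\Lambda_x\ge1/2$. This gives the first claim, and also $1/\lambda=\epsilon^2(1+O(\epsilon^2))$.

The function $x\mapsto(\sum_B(1+x_j/\ell)^{-2})^{1/2}$ is convex and $1/\ell$-Lipschitz on the orthant. By Chernoff's bound its value at $\hat x$ is $O(\sqrt{n\ell})$. By concentration and Jensen's inequality, its value at $\bar x$ is at most $O(\sqrt{n\ell})+\sqrt t/\ell=O(\sqrt{n\ell})$. A union bound over dyadic $\ell\le1$ proves (3.5).

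Concentration of $\|x-x_U\|$ gives

$$\|\bar u\|^2+\sum_j\omega_j\le(\|u\|+2\epsilon\sqrt t)^2\le\epsilon^2\big(m+O(\epsilon^2n+\sqrt{nt})\big).$$

Lemma A.2(a), the bound $\omega_j\le\epsilon^2$, and (3.5) with $\ell=\epsilon+n^{-1/4}$ give $\sum_j\omega_j\ge\epsilon^2(n_1-O(\epsilon n+n^{3/4}))$. This proves (3.6). The left side of the dual version of (3.6) is nonnegative, which proves (3.7). $\square$

## 4. Errors in the Optimal Partition

In this section we assume $n_1\le m$. We show that a method must miss many indices of $B$, even when it may name more than $m$ candidates. Fix $1\le M\le n^{1/5}$, and put $\nu=\lfloor\gamma(g+n/M)/8\rfloor$.

**Lemma 4.1.** Let $\tilde B$ be a set of $m+\nu$ indices computed from $T$. Outside a negligible event, $\Lambda\le M$ implies $|B\setminus\tilde B|\gtrsim n/M$.

Proof: We select some small components that $\tilde B$ classifies correctly. We then compare with an instance in which these components are zero, so that their classification cannot be learned.

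*Step 1: The event to be bounded.* Let $H$ be a large integer constant, and put $\zeta=1/(HM)$. Below, $n$ is large in terms of $H$, and the constants in exponents $O(t)$ do not depend on $H$.

Let $\beta_B$ and $\beta_N$ be the $|N(0,1)|$ probabilities of $[\zeta,2\zeta]$ and $[\zeta,\zeta']$, where $\zeta'$ is chosen so that $\beta_Nn_2=g+3\nu$. Since $g+3\nu\le n_2-\gamma n/4$, this is possible with $\zeta'\lesssim\beta_N\lesssim g/n+1/M$. Put

$$I_B=\{j\in B\mid\zeta\le z_j\le2\zeta\},\qquad I_N=\{j\in N\mid\zeta\le z_j\le\zeta'\}.$$

Let $\mathcal E$ be the event that $\Lambda\le M$, $|B\setminus\tilde B|\le\beta_Bn_1/(2H)$, and

$$\|z\|\le2\sqrt n,\qquad\zeta'\Lambda_s\lesssim1,\qquad|I_B|\ge\Big(1-\frac1{4H}\Big)\beta_Bn_1,\qquad|I_N|\ge g+\frac{5\nu}2.$$

When $\Lambda\le M$, the displayed conditions fail only on a negligible event, by (3.7) and Chernoff's bound. So it suffices to show that $\mathcal E$ is negligible. On $\mathcal E$ we have $|\tilde B\setminus B|\le g+2\nu$, and therefore

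$$|I_B\cap\tilde B|\ge\Big(1-\frac3{4H}\Big)\beta_Bn_1,\qquad|I_N\setminus\tilde B|\ge\frac\nu2\gtrsim\beta_Nn_2.\tag{4.1}$$

*Step 2: A shift consistent with the transcript.* Let $\tilde z$ be $z$ plus independent Gaussian noise of standard deviation $\zeta_0=\zeta n^{-1/20}$ in each component. Put $S'=\{j\mid\tilde z_j\ge\zeta/2\}$. Given any outcome in $\mathcal E$, with probability $1-o(1)$ we have $I_B\cup I_N\subset S'$ and $\|\tilde z\|\le3\sqrt n$. We add these conditions to $\mathcal E$.

Let $Z'$ be the slice of $Z_T$ on which the components off $S'$ keep their actual values. Using a basis of maximal determinant, write fewer than $2k$ coordinates on $Z'$ as affine functions of the others, with linear coefficients at most 1 in absolute value. Express $G$ in the remaining free coordinates. Choose a monomial maximizing $|\text{coefficient}|\cdot n^{\text{degree}}$, and let $G_*$ be the absolute value of its coefficient. Call the basic coordinates and the variables of this monomial *exceptional*. There are at most $14k$ of them.

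Choose $Ht$ indices $R_B\subset I_B\cap\tilde B$ and $t$ indices $R_N\subset I_N\setminus\tilde B$, uniformly at random. Call $R=R_B\cup R_N$ *admissible* if it contains no exceptional index, and some vector $h$ in the direction space of $Z'$ satisfies

$$h_R=z_R,\qquad\|h_{S'\setminus R}\|\le\zeta_0\sqrt t.\tag{4.2}$$

We claim that $R$ is admissible with probability at least $1/2$. It avoids the exceptional indices with probability $1-o(1)$. Restrict the normals of $Z_T$ to the coordinates $I_B\cap\tilde B$, and let $P$ project onto their span. As $\operatorname{tr}P\le2k$, with probability at least $0.9$ the principal submatrix $P'$ on $R_B$ has trace $\theta=O(kHt/(\beta_Bn))=o(1)$.

The vector $(I-P)(I-P')^{-1}z_{R_B}$ then lies in the direction space and equals $z$ on $R_B$. Off $R_B$ its squared norm is at most $4\theta\|z_{R_B}\|^2\lesssim Hkt^2/n=o(\zeta_0^2t)$. The same construction applies on $I_N\setminus\tilde B$, because $\zeta'^2/\beta_N\lesssim1$. Adding the two vectors proves the claim.

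*Step 3: Planting $R$.* The expected number of pairs of sets $R_B\subset I_B$, $R_N\subset I_N$ of these sizes is $\binom{n_1}{Ht}\beta_B^{Ht}\binom{n_2}t\beta_N^t$. By (4.1) and Step 2, on $\mathcal E$ the number of admissible pairs is at least $e^{-O(t)}$ times this. Hence

$$\Pr(\mathcal E)\le e^{O(t)}\,{\Pr}^*(\mathcal E,\ R\text{ is admissible},\ \tilde B\cap R=R_B).\tag{4.3}$$

Under $\Pr^*$ we first choose disjoint sets $R_B,R_N$ uniformly, and then condition the model on $R_B\subset I_B$ and $R_N\subset I_N$.

Under $\Pr^*$, put $S=S'\setminus R$. Condition on $R$, on $B\setminus R$, on $\tilde z$ off $R$, on $z$ off $R\cup S$, and on the unordered list of pairs $(\hat x_j,\hat s_j)$, $j\in R$. The arrangement of this list on $R$ remains uniform. The vector $z_S$ has independent Gaussian components of variance $\zeta_0^2/(1+\zeta_0^2)$, conditioned to be positive. Their means are at least $\zeta/4$. So the density of $z_S$ is at most twice the untruncated Gaussian density, which we take as $\varphi$.

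*Step 4: Comparison.* Fix an arrangement. For $i=0,1,2$, consider the experiment in which $z_S$ has density $\varphi$ and $z_R$ is multiplied by $i$. Let $Z^i\subset Z'$ be the corresponding slice. By (3.3), the law of the transcript is $f_i(T)\mu(dT)$, where $f_i=\int_{Z^i}FG$ and $\mu$ is the same for all three experiments.

Fix $T$ for which $R$ is admissible, and fix $h$ as in (4.2). Translation by $-h$ and $+h$ maps $Z^1$ onto $Z^0$ and $Z^2$. It changes $u$ by $\pm u'$, where $\|u'\|\le\|h_B\|$, and

$$\|u+u'\|\,\|u-u'\|\le\|u\|^2+\|u'\|^2.$$

The same holds for $v$ and $h_N$. Therefore, on $\mathcal E$,

$$\frac{F(z)^2}{F(z-h)F(z+h)}\le\exp\Big(\frac{2\|h_S\|^2}{\zeta_0^2}+\Lambda_x^2\|h_B\|^2+\Lambda_s^2\|h_N\|^2\Big)=e^{O(t)}.\tag{4.4}$$

Next we control $G$. All its coefficients are at most $n^{12k}G_*$ in absolute value, so $G\le n^{O(k)}G_*$ on $\mathcal E$. Substitute $0$ or $2z_R$ for the variables in $R$. By maximality, this changes the coefficient of the chosen monomial by at most $G_*\sum_{j\ge1}(2\|z_R\|_1/n)^j\le G_*/2$.

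Near the points $z\pm h$ arising from $\mathcal E$ we have $\|u\|,\|v\|\ge1$, and $\ln F$ is $n^{O(1)}$-Lipschitz. So $F$ varies by at most a factor 2 on a cube of side $n^{-O(1)}$, in the free coordinates, around each such point. Averaging over these cubes and applying Lemma A.3 gives

$$G_*\int_{Z^1\cap\mathcal E}F(z-h)\,dz\le n^{O(k)}f_0,\qquad G_*\int_{Z^1\cap\mathcal E}F(z+h)\,dz\le n^{O(k)}f_2.$$

Since $n^{O(k)}\le e^t$, (4.4) and the Cauchy-Schwarz inequality yield $\int_{Z^1\cap\mathcal E}FG\le e^{O(t)}\sqrt{f_0f_2}$. Integrate over $T$ and apply Cauchy-Schwarz again. For this arrangement, the probability on the right of (4.3) is at most

$$e^{O(t)}\,{\Pr}_0(\tilde B\cap R=R_B)^{1/2},$$

where $\Pr_0$ refers to the experiment $i=0$.

That experiment does not depend on the arrangement. Averaging over arrangements, Jensen's inequality gives

$$\Pr(\mathcal E)\le e^{O(t)}\binom{(H+1)t}{t}^{-1/2}\le e^{O(t)}H^{-t/2}.$$

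This is negligible for a large enough $H$. $\square$

We next restate Lemma 4.1 in terms of scaling matrices. For $D=\operatorname{diag}(d)$ and $\tau>0$, put

$$\pi_j=\frac{d_j}{d_j+\tau},\qquad\Pi=\operatorname{diag}(\pi),\qquad\Delta_B=\sum_{j\in B}(1-\pi_j),\qquad\Delta_N=\sum_{j\in N}\pi_j.$$

Call $\tau$ *balanced* if $|\sum_j\pi_j-m|\le n^{3/4}$. In that case $\Delta_N-\Delta_B$ is within $n^{3/4}$ of $m-n_1$.

**Lemma 4.2.** Let $D$ be computed from $T$. Outside a negligible event, $\Lambda\le M$ implies

$$\min\{\Delta_B,\Delta_N\}\gtrsim n/M\quad\text{for every balanced }\tau.\tag{4.5}$$

Proof: Since $\Delta_N\ge\Delta_B-n^{3/4}$, it suffices to bound $\Delta_B$. We may assume $\Delta_B\le\nu/4$, so that $\Delta_N\le g+\nu/2$. Let $\tilde B$ index the $m+\nu$ largest $d_j$. It contains at least $g+\nu$ indices of $N$. Every $j\notin\tilde B$ therefore has

$$\pi_j\le\frac{g+\nu/2}{g+\nu}\le1-\Omega(1).$$

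Thus $\Delta_B\gtrsim|B\setminus\tilde B|$, and Lemma 4.1 applies. $\square$

Property (4.5) is preserved by duality and by rescaling $D$.

## 5. Probabilistic Analysis

We first bound the progress of one call, for either sign of $n_1-m$.

**Lemma 5.1.** Outside a negligible event the following holds. If $\Lambda\le n^{1/5}$ and the matrix of the next call satisfies (4.5), where $1\le M\le n^{1/5}$, then the new value $\Lambda_x'$ satisfies

$$\Lambda_x'^2-\Lambda_x^2\lesssim M(1+\kappa M)(M+\Lambda_x+\kappa\Lambda_x^2).$$

The same holds for $\Lambda_s$.

Proof: Define $a$ by $x\in U+au+\xi$. The new hull is $U+\mathbf R(au+\xi)$, so

$$\Lambda_x'^2-\Lambda_x^2=na^2/\|\xi\|^2.$$

Take $\sigma,\tau,w$ from Lemma 3.3, and put $\alpha=\sigma|a|$, which we may assume is positive. The increment is then $O(\alpha^2)$. With $\Pi=\Pi(\tau)$, define $e=\sigma(I-\Pi)(\xi+D\eta)$. Since $(I-\Pi)D=\tau\Pi$,

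$$\sigma\xi=e+\Pi w,\qquad\sigma\tau\eta=e-(I-\Pi)w.\tag{5.1}$$

Put $f=\hat x-\bar x$, so that $u=\bar u+f$. Let

$$\mathcal K(\tau)=(I-\Pi)\operatorname{span}\{r,\ \bar u,\ D\hat s,\ x^i,\ Ds^i\ (i\le k)\}.$$

The equation $x+Ds=r$ shows that

$$\tilde e:=\frac e{\sigma a}=h-(I-\Pi)f\quad\text{for some }h\in\mathcal K(\tau).\tag{5.2}$$

*Randomness of the answer.* Given $T,B,z,\lambda,\tau$, the vectors $e$, $(2\Pi-I)e$, and $(I-\Pi)u$ lie in a fixed subspace of dimension $O(k)$. By Lemma 3.3 and Proposition A.1, outside a negligible event the projection of $w$ on this subspace has norm $O(\sqrt t)$, and

$$w^\top\Pi(I-\Pi)w\lesssim\Delta_B+\Delta_N+t,\qquad w^\top\Pi w=\sum_j\pi_j+O(\sqrt{nt}).$$

By (5.1), the identity $\xi^\top\eta=0$ reads $\|e\|^2=w^\top\Pi(I-\Pi)w-e^\top(2\Pi-I)w$. Hence $\|e\|^2\lesssim\Delta_B+\Delta_N+t$. Also

$$m+O(\sqrt{nt})=\sigma^2\|\xi\|^2=\sigma\xi^\top w=e^\top w+w^\top\Pi w,$$

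so $\tau$ is balanced. Write $\Delta=\Delta_B$, which is $\Omega(n/M)$ by (4.5). Using $u^\top\eta=0$ in (5.1), we arrive at

$$\|\tilde e\|\lesssim\frac{\sqrt{\Delta+g}}\alpha,\qquad|\tilde e^\top u|\lesssim\frac{\sqrt t\,\|(I-\Pi)u\|}\alpha.\tag{5.3}$$

*Randomness of the solution.* Put $W=f^\top(I-\Pi)f$, and condition on (3.4). For any fixed $\tau$ the subspace $\mathcal K(\tau)$ is then fixed. Outside a negligible event, Proposition A.1 gives $\|f\|\lesssim\epsilon\sqrt n$ and

$$\begin{gathered}\|P_{\mathcal K(\tau)}f\|\lesssim\epsilon\sqrt t,\qquad\sum_B(1-\pi_j)\omega_j\lesssim W+\epsilon^2t,\\ \sum_B(1-\pi_j)^2\omega_j\lesssim\operatorname{dist}\big((I-\Pi)f,\mathcal K(\tau)\big)^2+\epsilon^2t.\end{gathered}\tag{5.4}$$

The entries of $\Pi$ and $P_{\mathcal K(\tau)}$ are bounded rational functions of $\tau$ of degree $O(nk)$. They therefore have total variation $O(nk)$, and $n^{O(1)}$ values of $\tau$ approximate all these matrices to within $n^{-10}$. By a union bound, (5.4) holds for all $\tau$ at once, including our random $\tau$.

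By (5.2),

$$W=h^\top f+\tilde e^\top\bar u-\tilde e^\top u.$$

Here $\|h\|\le\|\tilde e\|+\sqrt W$ and $\|(I-\Pi)u\|\le\|\bar u\|+\sqrt W$. As $\epsilon\gtrsim n^{-1/5}$, (3.6) gives $\|\bar u\|\lesssim\epsilon\sqrt{g+\epsilon n}$. Substituting (5.3) and (5.4), and absorbing the terms in $\sqrt W$, we obtain

$$W\lesssim\frac{\epsilon\sqrt{(g+\epsilon n)(\Delta+g)}}\alpha+\epsilon^2t+\frac t{\alpha^2}.\tag{5.5}$$

By Lemma A.2(b), $\omega_j\gtrsim\min\{\epsilon^2,\bar x_j^2\}$ for all but $O(k)$ indices. There are now two cases.

Suppose first that the indices with $\bar x_j\ge\epsilon$ contribute at least half of $\Delta$. Then (5.4) gives $W\gtrsim\epsilon^2\Delta$. Since $t=o(\Delta)$ and $t\le\epsilon n$, (5.5) implies

$$\alpha^2\lesssim\frac{(g+\epsilon n)(\Delta+g)}{\epsilon^2\Delta^2}\lesssim M(1+\kappa M)(\Lambda_x+\kappa\Lambda_x^2).$$

Suppose instead that the indices with $\bar x_j<\epsilon$ contribute at least half. By (3.5) there is an $\ell\asymp\Delta/n$ such that at most $\Delta/8$ indices have $\bar x_j\le\ell$. Remove these, and the $O(k)$ indices excluded by Lemma A.2(b). The remaining set $I$ of indices with $\bar x_j<\epsilon$ has $\sum_I(1-\pi_j)\ge\Delta/4$. By (3.5) again, $\sum_I1/\omega_j\lesssim n/\ell$. The Cauchy-Schwarz inequality now gives

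$$\sum_I(1-\pi_j)^2\omega_j\gtrsim\Delta^3/n^2\gtrsim n^{2/5}.$$

This is much larger than $\epsilon^2t$. So (5.2) and (5.4) give $\|\tilde e\|^2\gtrsim\Delta^3/n^2$, and by (5.3),

$$\alpha^2\lesssim(\Delta+g)n^2/\Delta^3\lesssim M^2(1+\kappa M).$$

The statement for $\Lambda_s$ follows by duality. $\square$

Lemmas 4.2 and 5.1 together yield the main lower bound.

**Theorem 5.2.** Let $m/n,n_1/n\in[\gamma,1-\gamma]$. There is a constant $C=C(\gamma)$ with the following property for large $n$. Suppose that a method makes $p\ge1$ rounds of $q_1,\dots,q_p\ge1$ calls and then outputs an index set, where

$$\prod_{i=1}^p(Cq_i)\le\frac{n\ln n}{g+n^{9/10}}.$$

Then, with probability $1-\exp(-\Omega(n^{1/4}))$, the output differs from $B$ in $\Omega(n^{4/5})$ indices.

Proof: By duality assume $n_1\le m$. The hypothesis keeps the total number of calls below $n^{1/8}$. Define the increasing function

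$$\Psi(\Lambda)=\kappa^{-1}\ln(1+\kappa\Lambda).$$

Suppose $\Lambda\le M\le n^{1/5}$ at the start of a round. By Lemma 4.2, every matrix in the round satisfies (4.5). If $\Lambda\le\bar\Lambda$ before one of its calls, where $M\le\bar\Lambda\le n^{1/5}$, then Lemma 5.1 gives

$$\Lambda'\le\bar\Lambda+C_1M(1+\kappa M)(1+\kappa\bar\Lambda)$$

for a constant $C_1\ge1$. Hence $1+\kappa\Lambda'\le(1+\kappa\bar\Lambda)(1+\kappa M)^{C_1+1}$, that is,

$$\Psi(\Lambda')\le\Psi(\bar\Lambda)+(C_1+1)\Psi(M).$$

Let the constant $M_0\ge1$ bound $\Lambda$ after the free call, and define $M_i$ by

$$\Psi(M_i)=\big(1+(C_1+1)q_i\big)\Psi(M_{i-1}).$$

We have $\Psi(M_0)\le M_0$ and $\Psi(n^{1/5})\ge(\ln n)/(10\kappa)$. For large $C$ the hypothesis therefore gives $M_p\le n^{1/5}$. By induction, $\Lambda\le M_i$ after round $i$, outside a negligible event.

Finally take $M=n^{1/5}$ in Lemma 4.1. An output with more than $m+\nu$ indices contains at least $\nu\gtrsim n^{4/5}$ indices of $N$. Any other output can be enlarged to size $m+\nu$, and so misses $\Omega(n^{4/5})$ indices of $B$. $\square$

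## 6. A Matching Algorithm

In this section we assume $g\ge\gamma n$, and by duality $n_1<m$. For an index set $S$ with $|S|<m$, let $P^S$ project onto the vectors of $L^\perp$ that vanish on $S$. Put $\rho_S=(m-|S|)/(n-|S|)$.

**Lemma 6.1.** There is a constant $\beta_0>0$ such that the following hold with probability $1-o(1)$.

(a) If $|S\setminus B|\le\beta_0n$, then $\|P_Lh\|\le(1-\beta_0)\|h\|$ for all $h$ supported on $S$. Consequently $\|h\|\lesssim\|h_{S^c}\|$ for all $h\in L$.

(b) Let $n^{-1/2}\le\beta\le\beta_0$ and $|S\triangle B|\le\beta n$. Then every principal submatrix of $P^S/\rho_S-I$ on at most $3\beta n$ indices outside $S$ has norm at most $\beta^{1/3}$.

(c) $\|z\|\le2\sqrt n$ and $\min_jz_j\ge n^{-2}$. For every $\theta\ge n^{-1/2}$, at most $2\theta n$ indices have $z_j\le\theta$.

Proof: For fixed $S$ with $|S|\le m-\gamma n/2$, the smallest singular value of $A_S$ is $\Omega(\sqrt n)$, and $\|A\|\le3\sqrt n$, except with probability $e^{-\Omega(n)}$ (Foucart and Rauhut 2013, Chapter 9). As $\|P_{L^\perp}h\|\ge\|Ah\|/\|A\|$, a union bound over $S\supset B$ proves (a).

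In (b), $P^S$ is a uniformly random projector of rank $m-|S|\gtrsim n$ in $\mathbf R^{S^c}$. For a fixed unit vector $h$, concentration on the sphere shows that $\|P^Sh\|^2/\rho_S$ is within $\beta^{1/3}/2$ of 1, except with probability $2e^{-\Omega(\beta^{2/3}n)}$. There are $e^{O(\beta n\ln(1/\beta))}$ choices of $S$, the indices, and a point of a $1/4$-net. A union bound over these and over $\lfloor\beta n\rfloor$ proves (b).

Part (c) follows from Chernoff's bound and a union bound. $\square$

Projections onto $\mathcal P$ and $\mathcal Q$ are instances of (2.1) with $D=I$. Now let $D$ equal 1 off $S$, and let its entries on $S$ tend to infinity. In the limit, (2.1) produces the point $x^S(h)\in\mathcal P$ closest to $h$ in the coordinates $S^c$. It satisfies

$$x^S(h)_{S^c}=h_{S^c}+P^S(\hat x-h).$$

The same limit produces $P^Sh$, and the projection onto $\{s\in\mathcal Q\mid s_S=0\}$.

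These are finitely many affine maps. With probability $1-o(1)$, a sufficiently large finite weight reproduces all of them to within $n^{-10}$ on the ball of radius $n$. Such errors do not affect the estimates below, and we omit them.

We also use a standard fact about alternating projections between two closed convex sets. If a common point lies within distance $d$ of the start, then after $l$ steps the iterate is within $O(d/\sqrt l)$ of both sets.

**Theorem 6.2.** Let $m/n,n_1/n\in[\gamma,1-\gamma]$, $g\ge\gamma n$, and $1\le p\le\ln\ln n$. There is a method with $p$ rounds of $O((\ln n)^{1/p})$ calls each that outputs $B$ with probability $1-o(1)$. With one more round of $O(\ln\ln n)$ calls, it terminates exactly with probability $1-o(1)$.

Proof: Assume the conclusions of Lemma 6.1. Call $x$ *$\epsilon$-accurate* if $\|x-\hat x\|\le\epsilon\sqrt n$.

*First round: constant accuracy.* Let $(x^0,s^0)$ be the projection of the origin onto $\mathcal P\times\mathcal Q$. On this space $x^\top s=x^\top s^0+s^\top x^0$, and $(s^0,x^0)$ is parallel to it. So the pairs with zero gap form an affine space, onto which we can project with $O(1)$ calls. Alternate between this space and the nonnegative orthant. For any small constant $\theta$, we obtain in $O(1)$ steps a zero-gap pair $(x,s)$ within $\theta^3\sqrt n$ of the orthant.

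Since $\hat s^\top x+\hat x^\top s=0$, the positive part of $x$ satisfies $\hat s^\top x_+\le2\theta^3n$. The set $S=B\cup\{j\mid z_j\le\theta\text{ or }x_j>\theta\}$ therefore has $|S\setminus B|\le4\theta n$. Also $\|(x-\hat x)_{S^c}\|\le2\theta\sqrt n$. By (a), $x$ is $O(\theta)$-accurate.

*First round: linear convergence.* Let $x$ be $\epsilon$-accurate with $\epsilon$ small, and now put $\theta=\max\{\epsilon^{2/3},n^{-1/2}\}$. By (c),

$$|\{j\mid z_j\le2\theta\text{ or }|x_j-\hat x_j|\ge\theta\}|\le5\theta n.\tag{6.1}$$

Obtain $h$ from $x$ by setting to zero the entries of absolute value at most $\epsilon/\sqrt{\beta_0}$. At most $\beta_0n$ indices of $N$ survive. By (6.1), at most $5\theta n$ indices of $B$ are set to zero. Hence

$$\|h-\hat x\|\le\big(1+\sqrt{5\theta/\beta_0}\big)\epsilon\sqrt n.$$

By (a), the projection of $h$ onto $\mathcal P$ is $(1-\beta_0/2)\epsilon$-accurate. For $q$ above a constant, a first round of $q$ calls thus reaches $\ln(1/\epsilon)\gtrsim q$, or else $\epsilon\le n^{-3}$.

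*Later rounds.* Given an $\epsilon$-accurate $x$, put $S=\{j\mid x_j>\theta\}$ and $\beta=5\theta$. By (6.1), $|S\triangle B|\le\beta n$, so $\hat x_{S^c}$ has at most $\beta n$ nonzero entries. Start from $h=0$. Repeatedly form $h'=h+P^S(\hat x-h)/\rho_S$, and let the new $h$ retain the $\lfloor\beta n\rfloor$ entries of $h'$ that are largest in absolute value.

Let $I$ be the union of the supports of $\hat x_{S^c}$ and of the old and new $h$. By (b),

$$\|h_{\rm new}-\hat x_{S^c}\|\le2\|(h'-\hat x)_I\|\le2\beta^{1/3}\|h-\hat x_{S^c}\|.$$

For small $\epsilon$ we have $2\beta^{1/3}\le\theta^{1/4}$. After $q$ calls, $x^S(h)$ is $\theta^{\Omega(q)}$-accurate by (a).

Each round therefore multiplies $\ln(1/\epsilon)$ by $\Omega(q)$, until $\epsilon\le n^{-3}$. With $q$ a large multiple of $(\ln n)^{1/p}$, this takes at most $p$ rounds in all. Then $B=\{j\mid x_j>n^{-2}/2\}$, and the primal projection returns $\hat x$.

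*The dual solution.* The last round uses $S=B$. Let $\mathcal Q_0=\{s\in\mathcal Q\mid s_B=0\}$. Say that $s\in\mathcal Q_0$ has *deficit $\epsilon$ at level $\ell$* if the vector $((\ell-s_j)_+)_{j\in N}$ has norm at most $\epsilon\sqrt n$.

For small $\epsilon$, put $\theta=\epsilon^{3/4}$ and $\beta=\max\{\epsilon^{1/2},n^{-1/2}\}$. Let $h$ retain the entries of this vector that exceed $\theta$. There are at most $\beta n$ of them. Move to

$$s'=s+P^Bh/\rho_B=s+h+h''.$$

By (b), $h''$ has norm at most $\beta^{1/3}\epsilon\sqrt n$ on any $2\beta n$ indices. Since $\theta\sqrt\beta\ge\epsilon$, fewer than $\beta n$ of its entries exceed $\theta$ in absolute value. So $s'$ has deficit $\beta^{1/3}\epsilon$ at level $\ell-2\theta$.

Repeating this step lowers the level by at most $4\epsilon^{3/4}$ in total, and moves $s$ by $O(\epsilon\sqrt n)$. It reduces the deficit to $1/n$ in $O(\ln\ln n)$ steps.

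By (c), $\hat s$ has deficit $\sqrt2\,\ell^{3/2}$ at any constant level $\ell$. For small $\ell$, the iteration started at $\hat s$ converges to a point of $\mathcal Q_0$ with norm $O(\sqrt n)$ and $s_N\ge\ell/2$. Because this point exists, $O(1)$ alternating projections between $\mathcal Q_0$ and $\{s_N\ge\ell/2\}$ reach any prescribed constant deficit at level $\ell/2$. From there, $O(\ln\ln n)$ steps give $s_N\ge\ell/4$, and the dual projection succeeds. $\square$

## 7. Application to Interior Point and Other Algorithms

We now combine the two bounds.

**Theorem 7.1.** Let $m/n,n_1/n\in[\gamma,1-\gamma]$, and consider methods in the sense of Section 2.

(a) With probability $1-o(1)$, any given method makes $\Omega(\ln\ln n+\ln(n/(g+1)))$ calls before it terminates exactly.

(b) If $g\ge\gamma n$, then $\Theta(\ln\ln n)$ calls are necessary and sufficient for exact termination with probability $1-o(1)$.

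(c) If $g\ge\gamma n$ and at most $p\le\ln\ln n$ rounds are allowed, then $\Theta(p(\ln n)^{1/p})$ calls are necessary and sufficient to output $B$ with probability $1-o(1)$.

Proof: The upper bounds follow from Theorem 6.2, with $p=\lfloor\ln\ln n\rfloor$ for (b).

Put $\Upsilon=(\ln n)/\kappa$. If $K$ calls are divided into $p'$ rounds, then $\prod_i(Cq_i)\le(CK/p')^{p'}$. So Theorem 5.2 applies when $CK\le p'\Upsilon^{1/p'}$. The right side decreases for $p'\le\ln\Upsilon$, and always exceeds $\ln\Upsilon$. Round lengths may be chosen adaptively: there are at most $2^K$ patterns, and $K\le\Upsilon=o(t)$, so a union bound covers them all. This proves (c). It also shows that, except with negligible probability, finding $B$ takes $\Omega(\ln\Upsilon)$ calls.

For (a), assume by duality that $n_1\le m$. Run the method as if all termination attempts fail. A successful attempt returns $\hat x$, whose $n_1$ largest entries identify $B$. Its primal projection is the limit of solutions of (2.1) as the entries of $D$ off the named set tend to zero. Up to an arbitrarily small probability, three more calls therefore identify $B$ whenever that attempt succeeds. Take a union bound over the attempts, and note that $\ln\Upsilon\gtrsim\ln\ln n+\ln(n/(g+1))$. This proves (a), and with it the lower bound in (b). $\square$

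The algorithm of Potra (1994), which Anstreicher et al. (1999) analyze, solves three systems (2.1) per iteration. It does not depend on the order of the columns. Its starting point uses the minimum norm solution of $Ax=b$, which is one more such system, and the number $\|c\|_\infty$.

A lower bound cannot allow free use of $c$, because $c=\hat s$ when $\hat y=0$. It can allow $\lceil\|c\|_\infty\rceil$, which serves equally well in their analysis. This integer is at most $n^2$ with probability $1-o(1)$, and our negligible probabilities permit a union bound over its values.

With this rounding, Theorem 7.1(a) bounds from below the expected number of iterations of that algorithm. It also covers every variant that solves a bounded number of Newton systems per iteration and bases its decisions on the resulting $x$ and $s$ vectors. Such a variant may use any neighborhood, steplength rule, or correction step. If $g\le n^{1-\theta}$ for a fixed $\theta>0$, it needs on the order of $\ln n$ iterations at least, so superlinear convergence cannot remove the logarithm. If $g\ge\gamma n$, the bound $O(n\ln n)$ on Newton systems can be lowered, with high probability and by a different algorithm, to order $\ln\ln n$ and no further.

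## Appendix

Let $\Gamma$ be a probability measure with density proportional to $\exp(-\|x-x_0\|^2/(2\epsilon^2))$ on a convex subset of an affine space. We first record some known facts. Constants in this appendix are absolute unless stated otherwise.

**Proposition A.1.**

(a) A 1-Lipschitz function has $\Gamma$-variance at most $\epsilon^2$. It deviates from its mean by more than $\epsilon\sqrt t$ with probability at most $2e^{-t/2}$ (Ledoux 2001).

(b) A polynomial $G$ of degree $d$ satisfies $\|G\|_{L^2(\Gamma)}\le C^d\|G\|_{L^1(\Gamma)}$ (Carbery and Wright 2001). Hence, if $G\ge0$, an event of $\Gamma$-probability $\theta$ has probability at most $C^d\sqrt\theta$ under the measure proportional to $G\,\Gamma$.

(c) Marginals of $\Gamma$ are log-concave. A log-concave density on the line with mean 0 and variance 1 is at most $Ce^{-|x|/C}$ (see Lovász and Vempala 2007).

**Lemma A.2.** Let the convex set be the nonnegative part of an affine subspace of $\mathbf R^l$ of codimension $d$. Let $\bar x_j$ and $\omega_j$ be the coordinate means and variances, and interpret $0/0$ as 0.

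(a) $\displaystyle l-d\le\sum_j\Big(\frac{\omega_j}{\epsilon^2}+\frac{C\omega_j}{\omega_j+\bar x_j^2}\Big)$.

(b) $\omega_j\gtrsim\min\{\epsilon^2,\bar x_j^2\}$ for all but $2d$ indices.

Proof: The map $x\mapsto(1-\theta)x+\theta\bar x$ carries the convex set onto its subset $\{x\ge\theta\bar x\}$. Changing variables gives, as $\theta\downarrow0$,

$$\Gamma(x\ge\theta\bar x)=1-\theta\Big(l-d-\sum_j\omega_j/\epsilon^2\Big)+o(\theta).$$

By Proposition A.1(c), $\Gamma(x_j<\theta\bar x_j)\le C\theta\omega_j/(\omega_j+\bar x_j^2)$ for $\theta\le1/2$. A union bound proves (a).

For (b), let $I$ consist of the indices with $\omega_j<\theta_0\min\{\epsilon^2,\bar x_j^2\}$. Condition on the other coordinates, and apply (a) to the conditional law, whose codimension is at most $d$. Each conditional variance has expectation at most $\omega_j$. Each conditional mean is below $\bar x_j/2$ with probability at most $4\theta_0$. Taking expectations gives $|I|-d\le(1+8C)\theta_0|I|$. For a small constant $\theta_0$ this forces $|I|\le2d$. $\square$

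**Lemma A.3.** Let $G$ be a polynomial of degree at most $d$, $d\ge1$, in at most $n$ variables, with a coefficient of absolute value at least 1. On any coordinate cube of side $n^{-O(1)}$ whose points have coordinates in $[-n,n]$, the mean of $|G|$ is at least $n^{-O(d)}$. The last constant depends on the exponent of the side length.

Proof: Expand $G$ in products of Legendre polynomials adapted to the cube, each bounded by 1 there. Each product has mean square at least $3^{-d}$, so its coefficient is at most $3^d$ times the mean of $|G|$. There are at most $(n+1)^d$ products, and each has monomial coefficients at most $n^{O(d)}$ in the original variables. $\square$
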